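# How Many Local Steps Does Federated Optimization Need? Three!

Claude

*Autonomous unpublished manuscript*

## Abstract

The 5GCS method of Grudzień, Malinovsky and Richtárik (2023) trades local training (LT) for communication. Under full participation, its bound on the number of rounds $T$ improves with the number of local steps $K$ until $K$ is about $\sqrt\kappa$, where $\kappa$ is the condition number. We determine the best trade-off achievable by any method on smooth, strongly convex, arbitrarily heterogeneous problems. With two or more clients and full participation, the optimal factor by which the distance to the solution shrinks per round is exactly

$$1-\frac1{\sqrt\kappa}\ \ (K=1),\qquad 1-\frac{3}{1+\sqrt{3\kappa+1}}\ \ (K=2),\qquad 1-\frac{2}{1+\sqrt\kappa}\ \ (K\ge3).$$

For large $\kappa$, two local steps are thus $\sqrt3$ times faster than the best single-step method, three are twice as fast, and further steps gain nothing. We give an explicit algorithm and a matching lower bound for all randomized methods. Both extend to clients with different smoothness constants and budgets, provided no client dominates. Under client sampling, two local steps already improve on the bound known for 5GCS with infinitely many.

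## 1 Introduction

In *federated learning*, $M$ clients train a shared model by exchanging messages with a server. The underlying problem is

$$\min_{x\in\mathbb R^d}\Big[f(x):=\frac1M\sum_{m=1}^M f_m(x)\Big],\tag{1}$$

where only client $m$ can evaluate $f_m$. In this introduction each $f_m$ is $L$-smooth and $\mu$-strongly convex, and $\kappa=L/\mu$. The functions need not be similar in any way. Accuracy $\varepsilon$ refers to the squared distance to the minimizer $x^\star$.

### 1.1 Accelerated local training

An LT method lets each client evaluate $K$ gradients between communications. Mishchenko et al. (2022) proved that their ProxSkip method needs $O(\sqrt\kappa\log\frac1\varepsilon)$ rounds with about $\sqrt\kappa$ local steps per round. Sadiev et al. (2022) reduced the local work to order $\kappa^{1/4}$. Grudzień et al. (2023) added client sampling (CS), in which only a random cohort of $C$ clients is active; see also Condat et al. (2023).

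### 1.2 Local steps versus communication rounds

Grudzień et al. (2023, Section 3.8) also trace how $T$ depends on $K$. Their bound decays like $1/K$ and levels off at $K=\tilde O(\sqrt{C\kappa/M})$. They observe that smoother clients may take fewer steps (see also Maranjyan et al., 2022). They also observe that, in their analysis, extra work by some clients can make up for too little work by others.

These findings concern one algorithm. The same is true of the performance estimation study of Wang and Wang (2026), in which the benefit of LT stops at two steps.

### 1.3 The two known ends of the trade-off

Over all algorithms, the optimal order is $\sqrt\kappa\log\frac1\varepsilon$ for every $K$ (Arjevani and Shamir, 2015). Any worst-case advantage of LT over server momentum must therefore lie in the constant, which is known in two cases.

**One local step.** The triple momentum method (Van Scoy et al., 2018) and ITEM (Taylor and Drori, 2023) have rate $1-1/\sqrt\kappa$. This is optimal for gradient methods (Drori and Taylor, 2022).

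**Exact local solves.** Peaceman–Rachford splitting, known in this setting as FedSplit, has rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ (Giselsson and Boyd, 2017; Pathak and Wainwright, 2020). Its leading constant matches the lower bound of Arjevani and Shamir (2015) for methods obeying a span condition. However, its local problems have condition number $\sqrt\kappa$ and must be solved accurately.

## 2 Contributions

**Table 1.** Proven round complexities under full participation, divided by $\sqrt\kappa\log\frac1\varepsilon$, for large $\kappa$ and small $\varepsilon$.

| Method | Local work per round | Constant |
|---|---|---|
| 5GCS | $\tilde O(\sqrt\kappa)$ gradients | $16/3$ |
| 5GCS$_\infty$ | exact prox | $1/\sqrt2$ |
| Triple momentum, ITEM | 1 gradient | $1/2$ |
| FedSplit | exact prox | $1/4$ |
| **HexLT (this work)** | **2 gradients** | $1/(2\sqrt3)$, **optimal** |
| **HexLT (this work)** | **3 gradients** | $1/4$, **optimal for all $K\ge3$** |

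### 2.1 The open problem

> *What is the best convergence rate with $K$ local gradients per round, and how large must $K$ be to obtain the full benefit of local training?*

We know of no earlier method that beats the constant $1/2$ on this class with $K$ independent of $\kappa$. Quadratics cannot settle the question, because on them Chebyshev iteration attains $1/4$ with $K=1$.

### 2.2 Summary of contributions

⋄ **Three steps suffice.** With three gradients per round, our method HexLT has exactly the rate of FedSplit with exact proxes, for every $\kappa$. It sends one vector in each direction per round.

⋄ **Two steps have their own optimal rate.** We find it in closed form, with a matching algorithm and hard instance. Hence three steps are also necessary for the full benefit.

⋄ **Personalized budgets.** One scalar equation gives the optimal rate when client $m$ has its own smoothness $L_m$ and budget $K_m$, as long as no client dominates. In particular, fast clients cannot make up for slow ones.

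⋄ **Client sampling.** Two gradients per participation give a better bound than that of 5GCS$_\infty$, for every cohort size. We claim exact optimality only for full participation.

We use the reformulation of Grudzień et al. (2023). The function-value part of our Lyapunov function comes from the analyses of triple momentum and ITEM. Replacing a prox by a gradient at a running average is an idea of Lan and Zhou (2018). Our hard instances combine ideas of Drori and Taylor (2022) and Arjevani and Shamir (2015), whose rates they recover for $K=1$ and $K\ge3$. To handle randomized methods we use random rotations (Woodworth and Srebro, 2016) and a norm barrier (Diakonikolas and Guzmán, 2020).

## 3 Main Results

### 3.1 Function class and oracle model

**Assumption 1.** Each $f_m$ is $L_m$-smooth and $\mu$-strongly convex, with $L_m>\mu>0$.

This assumption holds throughout. From now on, $\bar L:=\frac1M\sum_mL_m$ and $\kappa:=\bar L/\mu$.

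Fix positive integers $K_1,\dots,K_M$. In each round, client $m$ queries $(f_m,\nabla f_m)$ at up to $K_m$ points. A query may be any measurable function of:

- a shared random seed;
- all answers received by all clients in earlier rounds;
- the answers received by this client in the current round.

The output $\hat x$ is a measurable function of the seed and all answers. We impose no span condition and no limit on message size. The *minimax error* after $T$ rounds is

$$\mathcal E(T):=\sup_{d}\ \inf_{\text{methods}}\ \sup_{f_1,\dots,f_M:\ \|x^\star\|\le1}\ \mathbb E\|\hat x-x^\star\|^2 .$$

For $0<\varepsilon<1$, let $T(\varepsilon)$ be the least $T$ with $\mathcal E(T)\le\varepsilon$.

### 3.2 Reformulation and the rate equation

The function $F_m:=\frac1M(f_m-\frac\mu2\|\cdot\|^2)$ is convex and $\ell_m$-smooth, where $\ell_m:=(L_m-\mu)/M$. We have $f=\frac\mu2\|\cdot\|^2+\sum_mF_m$. Put $u_m^\star:=\nabla F_m(x^\star)$. Then $(x^\star,u^\star)$ lies in the subspace

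$$\mathcal Z:=\Big\{(x,u_1,\dots,u_M):\ \mu x+\sum_mu_m=0\Big\}.$$

We measure primal–dual pairs in the norm $\|(x,u)\|_H^2:=\mu\|x\|^2+\sum_m\|u_m\|^2/\ell_m$.

For $r\in(0,1)$, write $\theta:=1-r$ and

$$\sigma_1:=\frac{\theta^2}{r(2-r)},\qquad \sigma_2:=\frac{\theta^2}{r(4-r)},\qquad \sigma_K:=\frac{\theta^2}{4r}\quad(K\ge3).$$

Each $\sigma_K$ decreases from $\infty$ to $0$ as $r$ increases. Hence the *rate equation*

$$\sum_{m=1}^M\ell_m\,\sigma_{K_m}(r)=\mu\tag{2}$$

has a unique solution $r\in(0,1)$.

### 3.3 The HexLT algorithm

A *$K$-step scheme* consists of weights $r^2=A_0<A_1<\dots<A_K=1$ and a lower triangular $K\times K$ matrix $P$ with $P_{kk}=A_k$. We set $a_k:=A_k-A_{k-1}$ and $b:=a+P^\top\mathbf 1$.

---

**Algorithm 1 (HexLT)**

**Input:** a scheme for each client, all with the same $r$; a pair $(x^0,u^0)\in\mathcal Z$; points $y_m^0$; a cohort size $C$.

**Initialization:** client $m$ stores $w_m=y_m^0-\nabla F_m(y_m^0)/\ell_m$.

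**For** $t=0,1,\dots$:

1. Draw a uniformly random cohort $S^t$ of size $C$.
2. Each client $m\in S^t$, using its own scheme, computes for $k=1,\dots,K$
$$y_k=\frac1{A_k}\Big(a_kx^t+A_{k-1}\Big(w_m+\frac{u_m^t}{\ell_m}\Big)-\frac1{\ell_m}\sum_{j<k}P_{kj}s_j\Big),$$
$$s_k=\nabla F_m(y_k)-u_m^t,\qquad w_m\leftarrow y_k-\frac{\nabla F_m(y_k)}{\ell_m}.$$
3. It sends $\alpha_m=\sum_ka_ks_k$ and $\beta_m=\sum_kb_ks_k$. For $m\notin S^t$, set $\alpha_m=\beta_m=0$.
4. With $\alpha=\sum_m\alpha_m$ and $\lambda=\frac1{\bar L}\sum_m(\alpha_m-\beta_m)$, set
$$x^{t+1}=x^t+\tfrac12(\lambda-\alpha/\mu),\qquad u_m^{t+1}=u_m^t+\tfrac12(\beta_m+\ell_m\lambda)\quad\text{for all }m.$$

---

The server needs only sums of messages. An idle client does no work: when next sampled, it recovers $u_m^t$ from the running sum of the vectors $\lambda$.

Let $y_m^t$ be the last point queried by client $m$ before round $t$. Our Lyapunov function is

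$$\Psi^t:=\|(x^t-x^\star,u^t-u^\star)\|_H^2+\sum_mD_m(y_m^t),$$

where

$$D_m(y):=F_m(y)-F_m(x^\star)-\langle u_m^\star,y-x^\star\rangle-\frac{\|\nabla F_m(y)-u_m^\star\|^2}{2\ell_m}\ \ge0 .$$

In particular, $\mu\|x^t-x^\star\|^2\le\Psi^t$.

### 3.4 LT subroutine: one, two or three steps

**Scheme 1:** $A=(r^2,1)$ and $P=(1)$.

**Scheme 2:** $A=(r^2,r,1)$ and $P=\begin{pmatrix}r&0\\ r&1\end{pmatrix}$.

**Scheme 3:** $A=\big(r^2,\frac{r(1+r)}2,\frac{2r}{1+r},1\big)$ and

$$P=\begin{pmatrix}A_1&0&0\\ h&A_2&0\\ -h&h&1\end{pmatrix},\qquad h:=\frac{r(r^2+4r-1)}{2(1+r)}.$$

**Theorem 3.1.** *Let $C=M$, let $r$ solve (2), and let client $m$ use Scheme $\min\{K_m,3\}$. Then Algorithm 1 satisfies $\Psi^T\le r^{2T}\Psi^0$ for all $T$.*

A short warm start turns this into a bound on the number of rounds.

**Corollary 3.2.** *If $r$ solves (2), then*

$$T(\varepsilon)\le\Big\lceil\frac{\log(1/\varepsilon)}{2\log(1/r)}\Big\rceil+\lceil2\sqrt\kappa\rceil .$$

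In Scheme 3, $b$ is a multiple of $a$. If all clients use it, then $\beta_m$ is determined by $\alpha_m$, and $\lambda$ by $x^{t+1}-x^t$. One vector in each direction is then enough. Scheme 2 uses two.

The method's name comes from the limit $r\to1$. There $\frac12(P+P^\top)$ becomes the Gram matrix of $K$ consecutive sides of a regular unit hexagon. The speedups $1,\sqrt3,2$ are the lengths of the chords that these sides span.

### 3.5 Lower bound for any method

Define

$$\nu_1:=0,\qquad\nu_2:=\frac{\theta}{r(4-r)},\qquad\nu_K:=\frac{1-r^2}{4r}\quad(K\ge3).$$

**Assumption 2 (no dominant client).** At the solution $r$ of (2), every $m$ satisfies $\ell_m\nu_{K_m}\le\sum_{i\ne m}\ell_i\nu_{K_i}$.

This holds, for example, if each client shares its pair $(L_m,\min\{K_m,3\})$ with another client. Some such condition is necessary, since a lone client with a large budget can nearly solve (1) in one round.

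**Theorem 3.3.** *Let $r$ solve (2) and let Assumption 2 hold. Then $\mathcal E(T)\ge r^{2T}$ for all $T\ge0$. Together with Corollary 3.2, this gives*

$$0\le T(\varepsilon)-\frac{\log(1/\varepsilon)}{2\log(1/r)}\le2\sqrt\kappa+2.\tag{3}$$

### 3.6 The optimal relation between $T$ and $K$

**Corollary 3.4.** *Let $M\ge2$, and let $L_m=L$ and $K_m=K$ for all $m$. Then (3) holds with $r=r_K$, where*

$$r_1=1-\frac1{\sqrt\kappa},\qquad r_2=1-\frac3{1+\sqrt{3\kappa+1}},\qquad r_K=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\quad(K\ge3).$$

*For every $\kappa>1$ we have $r_1>r_2>r_3$.*

For unequal clients, the answer simplifies when $\kappa$ is large.

**Corollary 3.5.** *Let $\chi_m=1,3,4$ for $K_m=1$, $K_m=2$, $K_m\ge3$, respectively. Under Assumption 2, as $\kappa\to\infty$,*

$$\lim_{\varepsilon\to0}\frac{T(\varepsilon)}{\log(1/\varepsilon)}=\frac{1+o(1)}2\sqrt{\frac1M\sum_{m=1}^M\frac{L_m}{\chi_m\,\mu}}.$$

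Thus two local steps divide a client's effective smoothness by $3$, and three or more divide it by $4$.

This limits how far work can be reallocated. Suppose the clients are equally smooth and a fraction $\varphi$ of them can afford only one gradient per round. Suppose the others, at least two in number, can afford three or more. The limit above is then asymptotic to $\frac14\sqrt{(1+3\varphi)\kappa}$, however large the budgets of the fast clients are.

### 3.7 LT subroutine: two steps with client sampling

**Scheme S:** $A=(r^2,r,1)$ and $P=\operatorname{diag}(r,1)$.

**Theorem 3.6.** *Let $L_m=L$ for all $m$, and let $1\le C\le M$. Let every client use Scheme S with $1/r=1+\sqrt{M/(C(\kappa-1))}$. Then $\mathbb E\Psi^T\le(1-\rho)^T\Psi^0$, where $\rho=\frac CM(1-r^2)$. In particular, $\mathbb E\Psi^T\le\varepsilon\Psi^0$ whenever*

$$T\ge\Big(\frac MC+\frac12\sqrt{\frac MC(\kappa-1)}\Big)\log\frac1\varepsilon .$$

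Corollary 3.2 of Grudzień et al. (2023), stated for their Lyapunov function, has $1/\sqrt2$ in place of $1/2$ and requires exact proxes.

No full-participation round is needed here. One can take $u_m^0=-\mu x^0/M$ and postpone each client's initial gradient until it is first sampled.

Theorem 3.3 also applies under CS, since the cohorts can be included in the seed. It does not match Theorem 3.6, and we do not determine the optimal rate for $C<M$.

## 4 Numerical Illustration

We evaluate the formulas at $\kappa=10^4$ and $C=M$; no experiments were run. The optimal numbers of rounds per unit of $\log\frac1\varepsilon$ are $49.7$, $28.8$ and $25.0$ for $K=1$, $K=2$ and $K\ge3$. The guarantees for 5GCS are about $534$ with $816$ local steps, and $71.7$ with exact proxes.

# Appendix

## A Basic Facts

### A.1 Convexity and smoothness

Let $F$ be convex and $\ell$-smooth, and write $g=\nabla F(y)$ and $g'=\nabla F(y')$. Then (Nesterov, 2004, Theorem 2.1.5)

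$$F(y')\ge F(y)+\langle g,y'-y\rangle+\tfrac1{2\ell}\|g'-g\|^2 .$$

This shows that $D_m\ge0$. Put $E(y):=F(y)-\frac1{2\ell}\|\nabla F(y)\|^2$, $w:=y-g/\ell$ and $w':=y'-g'/\ell$. The same inequality then reads

$$E(y)-E(y')\le\langle g,w-w'\rangle.\tag{4}$$

### A.2 Moreau envelope

For convex $\psi:\mathbb R^d\to\mathbb R$, the envelope $\phi(y):=\min_w\{\psi(w)+\frac12\|w-y\|^2\}$ is convex and $1$-smooth. The minimizer $w$ is characterized by $y-w\in\partial\psi(w)$, and $\nabla\phi(y)=y-w$.

### A.3 Accelerated gradient descent

Let $f$ be convex and $\bar L$-smooth. Started at $0$, Nesterov's method uses $n\ge1$ gradients to find $y$ with $f(y)-f(x^\star)\le2\bar L\|x^\star\|^2/(n+1)^2$ (Beck and Teboulle, 2009, Theorem 4.4).

## B Analysis of HexLT

For a scheme and vectors $s=(s_1,\dots,s_K)$, define

$$Q(s):=\sum_{k,j}P_{kj}\langle s_k,s_j\rangle,\qquad \Phi(x,v):=\sup_s\Big\{\sum_k\langle s_k,b_kv-a_kx\rangle-Q(s)\Big\}.$$

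### B.1 One round on one client

**Lemma B.1.** *Let $m\in S^t$, $x:=x^t-x^\star$ and $v_m:=u_m^t-u_m^\star$. Let $Q_m$ be the value of $Q$ at the client's vectors $s_k$. Then*

$$D_m(y_m^{t+1})-r^2D_m(y_m^t)\le(1-r^2)\Big(\langle v_m,x\rangle-\frac{\|v_m\|^2}{\ell_m}\Big)+\langle\alpha_m,x\rangle-\frac{\langle\beta_m,v_m\rangle+Q_m}{\ell_m}.$$

*Proof.* Drop the index $m$, and replace $F$ by $F(x^\star+\cdot)-F(x^\star)-\langle u^\star,\cdot\rangle$. Accordingly, subtract $x^\star$ from $x^t$ and all query points, $u^\star$ from $u^t$, and $x^\star-u^\star/\ell$ from $w$. Since $A_{k-1}+a_k=A_k$, Step 2 keeps its form and the $s_k$ are unchanged. Now $D=E$, $E(0)=0$ and $\nabla F(0)=0$.

Let $y_0$ be the last query before this round. Put $g_k=\nabla F(y_k)$ and $w_k=y_k-g_k/\ell$, so that $g_k=v+s_k$ for $k\ge1$. Applying (4) with $y'=y_{k-1}$ and with $y'=0$ gives

$$D(y_k)-D(y_{k-1})\le\langle g_k,w_k-w_{k-1}\rangle,\qquad D(y_k)\le\langle g_k,w_k\rangle .$$

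Add these with weights $A_{k-1}$ and $a_k$:

$$A_kD(y_k)-A_{k-1}D(y_{k-1})\le\langle v+s_k,\ A_kw_k-A_{k-1}w_{k-1}\rangle .$$

By Step 2 and $P_{kk}=A_k$,

$$A_kw_k-A_{k-1}w_{k-1}=a_k\Big(x-\frac v\ell\Big)-\frac1\ell\sum_{j\le k}P_{kj}s_j .$$

Substitute this, sum over $k$, and use $\sum_ka_k=1-r^2$ and $b=a+P^\top\mathbf 1$. ∎

### B.2 One round on the server

**Lemma B.2.** *Let $\Phi_m$ be the function $\Phi$ of client $m$'s scheme. Suppose that*

$$\sum_{m\in S}\frac{\Phi_m(\ell_mx,v_m)}{\ell_m}\le\|(x,v)\|_H^2\quad\text{whenever }|S|=C\text{ and }(x,v)\in\mathcal Z.\tag{5}$$

*Then, conditionally on the past, $\mathbb E\Psi^{t+1}\le\big(1-\frac CM(1-r^2)\big)\Psi^t$.*

*Proof.* Let $\Delta:=(x^{t+1}-x^t,u^{t+1}-u^t)$. Since $\mu+\sum_m\ell_m=\bar L$, the choice of $\lambda$ gives $\Delta\in\mathcal Z$. Hence all iterates lie in $\mathcal Z$. Define

$$J(x,v):=\sum_{m\in S^t}\Big(\frac{\langle\beta_m,v_m\rangle}{\ell_m}-\langle\alpha_m,x\rangle\Big),\qquad\mathcal Q:=\sum_{m\in S^t}\frac{Q_m}{\ell_m}.$$

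For every $z=(x,v)\in\mathcal Z$, Step 4 gives

$$2\langle\Delta,z\rangle_H=J(z)+\Big\langle\lambda,\ \mu x+\sum_mv_m\Big\rangle=J(z).$$

The definition of $\Phi$ and (5) give $J(z)\le\mathcal Q+\|z\|_H^2$. Taking $z=\Delta$ in these two relations yields $\|\Delta\|_H^2\le\mathcal Q$.

Now take $z=(x,v)=(x^t-x^\star,u^t-u^\star)$. Then

$$\|z+\Delta\|_H^2\le\|z\|_H^2+J(z)+\mathcal Q .$$

Add Lemma B.1 for all $m\in S^t$. The terms $J(z)$ and $\mathcal Q$ cancel, leaving

$$\Psi^{t+1}\le\Psi^t-(1-r^2)\sum_{m\in S^t}\Big(D_m(y_m^t)+\frac{\|v_m\|^2}{\ell_m}-\langle v_m,x\rangle\Big).$$

The summands do not depend on $S^t$. Their sum over all $m$ is $\Psi^t$, because $\sum_mv_m=-\mu x$. Each client is sampled with probability $C/M$, and the claim follows. ∎

### B.3 The four schemes

**Lemma B.3.** *Scheme $K\in\{1,2,3\}$ satisfies*

$$\Phi(x,v)\le\|v\|^2-\theta\langle x,v\rangle+r\sigma_K\|x\|^2.\tag{6}$$

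*Scheme S satisfies $\Phi(x,v)\le\|v\|^2+(\theta/r)^2\|x\|^2$.*

*Proof.* Let $G:=P+P^\top$. If $G\succeq0$, $Gp=b$ and $Gq=a$, then the supremum is attained at $s_k=p_kv-q_kx$, and

$$\Phi(x,v)=\tfrac12b^\top p\,\|v\|^2-a^\top p\,\langle x,v\rangle+\tfrac12a^\top q\,\|x\|^2.\tag{7}$$

*Scheme 1.* Here $\Phi=\frac14\|(2-r^2)v-(1-r^2)x\|^2$. Expanding shows that the right side of (6) exceeds this by

$$\frac{2+r}{4(2-r)}\,\big\|r(2-r)v+\theta^2x\big\|^2\ge0 .$$

*Scheme 2.* Here

$$a=\theta(r,1),\qquad b=\big(r(3-r),\,2-r\big),\qquad G=\begin{pmatrix}2r&r\\ r&2\end{pmatrix}\succ0 .$$

Take $p=(1,\theta)$ and $q=\frac\theta{4-r}(1,2-r)$. Then $b^\top p=2$, $a^\top p=\theta$ and $a^\top q=2\theta^2/(4-r)$. So (7) gives (6) with equality.

*Scheme 3.* Direct computation gives

$$P\mathbf 1=P^\top\mathbf 1=\Big(\frac{r(1+r)}2,\ \frac{r(3+r)}2,\ 1\Big)=\frac{1+r}\theta\,a .$$

Hence all $a_k$ are positive and $b=2a/\theta$. Since $|r^2+4r-1|\le(1+r)^2$, we have $|h|\le A_1$. Thus $G$ is diagonally dominant, and so $G\succeq0$.

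Take $p=\mathbf 1/(1+r)$ and $q=\theta p/2$. Then $a^\top p=\theta$, $b^\top p=2$ and $a^\top q=\theta^2/2$. Again (7) gives (6) with equality.

*Scheme S.* Here $a=\theta(r,1)$ and $b=(2-r)(r,1)$, so $\Phi=\frac{1+r}4\|(2-r)v-\theta x\|^2$. By Cauchy–Schwarz,

$$\Phi\le\frac{1+r}4\big((2-r)^2+r^2\big)\Big(\|v\|^2+\frac{\theta^2}{r^2}\|x\|^2\Big).$$

The prefactor equals $1-r^2\theta/2\le1$. ∎

### B.4 Proof of Theorem 3.1

Let $(x,v)\in\mathcal Z$. By (6), the left side of (5) is at most

$$\sum_m\frac{\|v_m\|^2}{\ell_m}-\theta\Big\langle x,\sum_mv_m\Big\rangle+r\sum_m\ell_m\sigma_{K_m}\|x\|^2 .$$

By $\sum_mv_m=-\mu x$ and (2), the last two terms add up to $(\theta+r)\mu\|x\|^2=\mu\|x\|^2$. So (5) holds, and Lemma B.2 applies with $C=M$. ∎

### B.5 Proof of Corollary 3.2

Spend $\lceil2\sqrt\kappa\rceil-1$ rounds on the method of Section A.3. This gives $y$ with $f(y)-f(x^\star)\le\mu/2$. In one more round, compute $g_m=\nabla F_m(y)$ and set

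$$y_m^0=y,\qquad x^0=y-\nabla f(y)/\bar L,\qquad u_m^0=g_m-\ell_m\nabla f(y)/\bar L .$$

The pair $(x^0,u^0)$ is the $H$-orthogonal projection of $(y,g)$ onto $\mathcal Z$, which contains $(x^\star,u^\star)$. Using also $D_m\ge0$, we get

$$\Psi^0\le\mu\|y-x^\star\|^2+\sum_m\Big(\frac{\|g_m-u_m^\star\|^2}{\ell_m}+2D_m(y)\Big)=2\big(f(y)-f(x^\star)\big)\le\mu .$$

By Theorem 3.1, $t$ further rounds give $\|x^t-x^\star\|^2\le r^{2t}$. ∎

### B.6 Proof of Theorem 3.6

Let $\zeta:=\theta/r=\sqrt{M/(C(\kappa-1))}$. Then $C\ell_m\zeta^2=\mu$, so Lemma B.3 implies (5). Lemma B.2 gives the rate. Finally,

$$\frac1\rho=\frac MC\Big(1+\frac1{\zeta(2+\zeta)}\Big)\le\frac MC+\frac M{2C\zeta}=\frac MC+\frac12\sqrt{\frac MC(\kappa-1)}.\qquad∎$$

## C Analysis of the Hard Instances

We first build a function that has a prescribed gradient at a prescribed point and reveals its directions one at a time. We then arrange $M$ such functions so that each round uncovers only one term of a geometric series for $x^\star$.

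### C.1 A chain with a prescribed gradient

Let $e_1,\dots,e_N\in\mathbb R^d$ be orthonormal. Take numbers $x_j,u_j,\gamma_j$, put $\delta_j:=u_j-\gamma_j$, and assume

$$\gamma_j\le0\le\delta_j\quad(j\le N),\qquad\delta_N(x_N-\delta_N)>0,\tag{8}$$

$$\delta_j(x_j-\delta_j)=-\gamma_{j+1}(x_{j+1}-u_{j+1})\quad(j<N).\tag{9}$$

Write $x=\sum_jx_je_j$, $u=\sum_ju_je_j$ and $\eta:=\delta_N(x_N-\delta_N)/N$. Define slopes and increasing offsets by

$$g_j:=\sum_{i<j}u_ie_i+\gamma_je_j\quad(j\le N),\qquad g_{N+1}:=u,$$

$$\pi_1:=0,\qquad\pi_{j+1}:=\pi_j-\gamma_j\delta_j+\eta .$$

Let $l_j(w):=\langle g_j,w\rangle-\pi_j$ for $1\le j\le N+1$, and let $\Gamma:=\max_j\|g_j\|$, which is positive by (8). Add the barrier $l_0(w):=2\Gamma\|w\|-B$, with $B>0$ so large that $l_0(x-u)\le l_{N+1}(x-u)$. Put $R:=2\Gamma+B/\Gamma$. The constants $\eta,\Gamma,B,R$ do not depend on $d$ or on the choice of the $e_j$.

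Let $\phi^{(j)}$ be the Moreau envelope of $\psi^{(j)}:=\max_{0\le i\le j}l_i$, and let $\phi:=\phi^{(N+1)}$. Note that $\phi^{(j)}$ depends on the $e_i$ only through $g_1,\dots,g_j$.

**Lemma C.1.** *The function $\phi$ is convex and $1$-smooth, and:*

1. *$\nabla\phi(x)=u$.*
2. *Let $1\le j\le N$. Suppose that $\|y\|\ge R$, or that $\langle g_k-g_j,y\rangle\le\eta$ for all $k>j$. Then $\phi$ and $\phi^{(j)}$ have the same value and gradient at $y$.*

*Proof.* (1) Let $w=x-u$. For $j<N$ we have $g_{j+1}-g_j=\delta_je_j+\gamma_{j+1}e_{j+1}$. By (9),

$$l_{j+1}(w)-l_j(w)=\delta_j(x_j-\delta_j)+\gamma_{j+1}(x_{j+1}-u_{j+1})-\eta=-\eta .$$

For $j=N$ the middle term is absent, and the difference is $(N-1)\eta$. So $l_{N+1}$ attains the maximum at $w$. Hence $u\in\partial\psi^{(N+1)}(x-u)$, and Section A.2 gives the claim.

(2) Let $w$ be the minimizer defining $\phi^{(j)}(y)$. Since $\psi^{(N+1)}\ge\psi^{(j)}$, it suffices to show that $l_k(w)\le\psi^{(j)}(w)$ for all $k>j$. The same $w$ then also defines $\phi(y)$, with the same value.

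The vector $y-w$ is a convex combination of $g_1,\dots,g_j$ and, if $l_0$ is active, of $2\Gamma w/\|w\|$. The barrier is not active at $0$, since $l_0(0)<l_1(0)$. Therefore $\|y-w\|\le2\Gamma$ and

$$w=c\Big(y-\sum_{i=1}^jt_ig_i\Big)\quad\text{for some }c\in(0,1]\text{ and }t_i\in[0,1].$$

If $\|y\|\ge R$, then $\|w\|\ge B/\Gamma$, and so $l_0(w)\ge\Gamma\|w\|\ge l_k(w)$.

In the other case, fix $k>j$. The first $j-1$ coordinates of $g_k-g_j$ vanish, and its $j$th coordinate is $\delta_j$. Hence

$$\langle g_k-g_j,w\rangle=c\big(\langle g_k-g_j,y\rangle-t_j\gamma_j\delta_j\big)\le\eta-\gamma_j\delta_j\le\pi_k-\pi_j .$$

This says that $l_k(w)\le l_j(w)$. ∎

### C.2 The three chains

Fix $n>T$, and let $\tau_t:=r^t\sqrt{(1-r^2)/(1-r^{2n})}$ for $0\le t<n$. Then $\sum_t\tau_t^2=1$.

For budget $K$, concatenate $n$ copies of the pattern below. Multiply copy $t$ by $\tau_t$ if $K=1$, and by $\tau_t/\sqrt2$ if $K\ge2$.

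| Budget | $(x_j)$ | $(u_j)$ | $(\gamma_j)$ | $(\delta_j)$ |
|---|---|---|---|---|
| $K=1$ | $1$ | $-\frac{\theta^2}{r(2-r)}$ | $-\frac{\theta}{r(2-r)}$ | $\frac\theta{2-r}$ |
| $K=2$ | $(1,1)$ | $\nu_2\,(r-2,\ r)$ | $\nu_2\,(-2,\ -r)$ | $\nu_2\,(r,\ 2r)$ |
| $K\ge3$ | $(1,1)$ | $(-\frac\theta{2r},\ \frac\theta2)$ | $(-\frac\theta{2r},\ 0)$ | $(0,\ \frac\theta2)$ |

We verify (9). It is homogeneous of degree two, so between consecutive copies its right side acquires a factor $r^2$.

- For $K=1$, both sides equal $\theta/(2-r)^2$.
- For $K=2$, within a copy both sides equal $r\nu_2(1-r\nu_2)$. Between copies they are $2r\nu_2(1-2r\nu_2)$ and $2r^2\nu_2(1+(2-r)\nu_2)$. These agree because $r(4-r)\nu_2=\theta$.
- For $K\ge3$, within a copy both sides vanish. Between copies both equal $(1-r^2)/4$.

The value between copies is positive in each case, so (8) holds as well.

We record two more properties. For $K\ge2$, the pattern of $u$ equals $(-\sigma_K-\nu_K,\ -\sigma_K+\nu_K)$. For $K\ge3$,

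$$g_{2t+2}=g_{2t+1}\qquad(0\le t<n).\tag{10}$$

### C.3 Assembling the clients

By Assumption 2, the numbers $\ell_m\nu_{K_m}$ are the side lengths of a closed, possibly degenerate, planar polygon. So there are unit vectors $\omega_m\in\mathbb R^2$ with

$$\sum_m\ell_m\nu_{K_m}\omega_m=0.\tag{11}$$

Draw a uniformly random orthonormal family of $3n$ vectors in $\mathbb R^d$, independently of the method's seed. Split it into *blocks* of three vectors, numbered $t=0,\dots,n-1$. Call the first vector of block $t$ $\xi_t$. Let $\omega_{m,t}$ be the copy of $\omega_m$ in the plane of the other two.

Client $m$ uses the chain for budget $K_m$, with

$$e_{t+1}=\xi_t\quad\text{if }K_m=1,$$

$$e_{2t+1}=\frac{\xi_t-\omega_{m,t}}{\sqrt2},\qquad e_{2t+2}=\frac{\xi_t+\omega_{m,t}}{\sqrt2}\quad\text{if }K_m\ge2 .$$

Let $\phi_m$ be the resulting function. Set $f_m:=(L_m-\mu)\phi_m+\frac\mu2\|\cdot\|^2$, so that $F_m=\ell_m\phi_m$ and Assumption 1 holds.

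All clients have the same prescribed point $x=\sum_t\tau_t\xi_t$. By Lemma C.1(1),

$$\nabla\phi_m(x)=-\sigma_{K_m}x+\nu_{K_m}\sum_t\tau_t\omega_{m,t}.$$

Equations (2) and (11) now give $\sum_m\nabla F_m(x)=-\mu x$. Therefore

$$x^\star=\sum_{t=0}^{n-1}\tau_t\xi_t,\qquad\|x^\star\|=1 .$$

### C.4 Proof of Theorem 3.3

Fix a method. All constants in $O(\cdot)$ below are independent of $d$ and of the method.

**An idealized run.** Run the method with the following modified answers in rounds $t=0,\dots,T-1$.

- If $K_m=1$, replace $\phi_m$ by $\phi_m^{(t+1)}$.
- If $K_m\ge2$, replace it by $\phi_m^{(2t+1)}$ for the first query of the round, and by $\phi_m^{(2t+2)}$ for all later queries.

By induction, the answers in round $t$ are functions of the seed and blocks $0,\dots,t$.

**What a query can depend on.** Consider a query $y$ of client $m$ in round $t$ of this run, answered using $\phi_m^{(j)}$. Let $k>j$.

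If $y$ is the first query of the round, it is a function of the seed and the blocks before $t$. The vector $g_k-g_j$ is orthogonal to these blocks.

If $y$ is a later query, it is a function of the seed, the blocks before $t$, and the client's own vector $e_{2t+1}$. For $K_m=2$, this holds because only the first answer precedes it. For $K_m\ge3$, it follows from (10). Here $j=2t+2$, so $g_k-g_j$ is again orthogonal to all these vectors.

In either case, condition on the seed and the listed vectors. Then $y$ is fixed. By rotation invariance, $g_k-g_j$ is uniform on a sphere of radius at most $2\Gamma$ in a subspace of dimension at least $d-3n$. Chebyshev's inequality gives

$$\Pr\big(\|y\|<R\ \text{ and }\ \langle g_k-g_j,y\rangle>\eta\big)\le\frac{4\Gamma^2R^2}{\eta^2(d-3n)}.$$

**The two runs coincide.** There are at most $2nT\sum_mK_m$ such events. With probability $1-O(1/d)$, none occurs. In that case, Lemma C.1(2) shows that every modified answer is the true answer. By induction over the queries, the real and idealized runs are then identical.

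**The output misses the tail.** The idealized output $\hat x$ is a function of the seed and the blocks before $T$. Let $z:=\sum_{t\ge T}\tau_t\xi_t$, and fix $\epsilon\in(0,1)$.

By the same Chebyshev bound, with probability $1-O(1/d)$ either $\|\hat x\|\ge2$ or $\langle\hat x,z\rangle\le\epsilon\|z\|^2$. In the first case, $\|\hat x-x^\star\|\ge1\ge\|z\|$. In the second,

$$\|\hat x-x^\star\|\ge\frac{\langle x^\star-\hat x,z\rangle}{\|z\|}\ge(1-\epsilon)\|z\| .$$

Averaged over the random blocks, the expected squared error of the real run is therefore at least

$$\big(1-O(1/d)\big)(1-\epsilon)^2\,\frac{r^{2T}-r^{2n}}{1-r^{2n}} .$$

Some fixed choice of blocks gives at least this error. Letting $d\to\infty$, then $\epsilon\to0$ and $n\to\infty$, proves $\mathcal E(T)\ge r^{2T}$. ∎

## D Relation Between $T$ and $K$

### D.1 Proof of Corollary 3.4

Assumption 2 holds because its $M\ge2$ terms are equal. Equation (2) becomes $(\kappa-1)\sigma_K(r)=1$, that is,

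$$\kappa(1-r)^2=\begin{cases}1,&K=1,\\ 1+2r,&K=2,\\ 1+2r+r^2,&K\ge3.\end{cases}$$

The roots in $(0,1)$ are the stated $r_K$. They are strictly ordered because $\sigma_1>\sigma_2>\sigma_3$ on $(0,1)$ and each $\sigma_K$ is decreasing. ∎

### D.2 Proof of Corollary 3.5

By (3), the limit equals $1/(2\log(1/r))$. Since $\sigma_K\ge\theta^2/4$, equation (2) gives $\theta^2\le4/(\kappa-1)$, so $\theta\to0$. Hence $\log(1/r)=(1+o(1))\theta$, and $\sigma_{K_m}=(1+o(1))\theta^2/\chi_m$ uniformly in $m$. Substituting into (2) gives

$$\theta^{-2}=(1+o(1))\,\frac1M\sum_m\frac{L_m-\mu}{\chi_m\,\mu}.$$

This average is at least $(\kappa-1)/4$, and replacing $L_m-\mu$ by $L_m$ changes it by at most $1$. The claim follows. ∎
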